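# Inference of ω-languages from prefixes with unknown quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A labelled prefix may say something about all of its infinite continuations, or about one of them. In the framework of de la Higuera and Janodet, the learner is told which. We ask what it costs not to be told. We prove that the safe ω-regular languages that are the closure of their interior remain identifiable in the limit, and that no larger class of ω-regular languages does. For every subclass closed under residuals, the optimal size of characteristic samples equals, up to polynomial factors, the length of the shortest string that forces a verdict on all its languages of size at most $n$. The same holds when all prefixes are existential, a case those authors left open. Queries do not remove this cost. Learning from prefix and equivalence queries is polynomial when the quantifiers are known. Otherwise it costs $2^{\Omega(n/\log^2 n)}$, even with universal counterexamples and arbitrary Büchi automata as hypotheses.

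*Keywords:* ω-languages; Grammatical inference; Characteristic samples; Monitors; Universal traversal sequences

## 1. Introduction

Automata on infinite strings are usually learned from ultimately periodic strings, either with queries [17,18] or from given data [5,9]. Observations of a running system, however, are finite. De la Higuera and Janodet [13] therefore proposed learning from labelled prefixes. A label is *universal* if it holds for every continuation of the prefix, and *existential* if it holds for some continuation. Choosing one quantifier for the positive labels and one for the negative labels gives four learning problems. They proved that safe languages are polynomially identifiable under $(\exists,\forall)$, and co-safe languages under $(\forall,\exists)$. They asked for a class identifiable under $(\exists,\exists)$.

All four problems assume that the learner knows the convention behind the labels. Consider a start-up procedure that may wait ($a$), be acknowledged ($b$) or fail ($c$), and must not fail before it is acknowledged. Its correct behaviours form the language $a^\omega+a^*b\Sigma^\omega$. One user reports $aa$ as good, because nothing has gone wrong. Another reports it as bad, because success is not yet guaranteed. Once their reports are merged, nothing distinguishes these labels from the conclusive labels of $ab$ and $ac$. Which languages can still be learned, and at what price?

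We show that the price is one combinatorial quantity: the length of a string after which every small language of the class has reached a verdict. Such strings are relatives of universal traversal sequences [1] and of reset words, which were considered for monitors in [14]. This gives an exact criterion for polynomial identification, and in particular a class of the kind requested in [13].

With queries, the question becomes one of learning from a teacher who answers arbitrarily on inconclusive strings and gives no warning. Teachers who *announce* that they do not know have been much studied [10,20], as has learning with a given set of don't-care strings [17]. Angluin et al. [6] allow unannounced errors, but give the learner time polynomial in the size of the set of errors, which here is infinite. The closest model is that of unreliable boundary queries, introduced by Blum et al. [8] for geometric and Boolean concepts. Angluin [4] proved that automata cannot be learned polynomially from equivalence queries alone. We obtain a nearly exponential bound that holds even when membership queries are answered truthfully on every string that can serve as a counterexample. We know of no earlier bound of this kind for automata.

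Section 2 introduces the languages and Section 3 the learning problems. Section 4 proves maximality and characterizes polynomial identification. Section 5 deals with queries.

## 2. Definitions

### 2.1. Strings, residuals and verdicts

We fix an alphabet $\Sigma$ of $\sigma\ge2$ letters, two of which are $a$ and $b$. Constants and polynomials may depend on $\sigma$. The empty string is $\lambda$. Deterministic finite automata (dfa) are complete unless stated otherwise.

The *residuals* of $L\subseteq\Sigma^\omega$ are the languages $u^{-1}L=\{w\mid uw\in L\}$, for $u\in\Sigma^*$. An ω-regular language has finitely many, and their number is its *size* $\|L\|$. The languages $\emptyset$ and $\Sigma^\omega$ are *trivial*. The *verdict* $V_L(u)$ is $+$ if $u^{-1}L=\Sigma^\omega$, is $-$ if $u^{-1}L=\emptyset$, and is $?$ otherwise.

A language is *safe* if every ω-string outside it has a prefix of verdict $-$. The safe ω-regular languages are those accepted by *DB-machines*, that is, by partial deterministic Büchi automata with all states marked [13]. The size of such a language differs by at most one from the number of states of its smallest DB-machine.

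### 2.2. Solid languages and monitors

**Definition 1.** A safe ω-regular language is *solid* if every string of verdict $?$ has an extension of verdict $+$. The class of solid languages is denoted $\mathbb{S}\mathrm{olid}$.

Topologically, a solid language is the closure of its interior. The language of the introduction is solid, and $\{a^\omega\}$ is not.

Adapting a notion from runtime verification [7], we call *monitor* a complete deterministic automaton whose states carry verdicts, such that:

- the states of verdict $+$ or $-$ are sinks;
- from each state of verdict $?$, both other verdicts can be reached.

A monitor accepts the ω-strings whose run avoids the verdict $-$, so it is readily turned into a DB-machine. Its language $L$ is solid, and $V_L(u)$ is the verdict of the state reached by $u$. Conversely, the residuals of a solid language form its *minimal monitor*, which is obtained from any other by the usual minimization.

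A set $K\subseteq\Sigma^*$ *separates* $L$ if it contains all strings of verdict $+$ and none of verdict $-$. For every string $z$, the sets
$$K_z^+(L)=\{u\mid V_L(uz)=+\},\qquad K_z^-(L)=\{u\mid V_L(uz)\ne-\}$$
separate $L$. Each is recognized by a dfa with $\|L\|$ states.

**Lemma 2.** *Let $K$ be a regular language that separates a solid language $L$. In the minimal dfa of $K$, give verdict $+$ to the accepting sink, $-$ to the rejecting sink (where these exist), and $?$ to the other states. The result is a monitor for $L$. In particular, $K$ separates no other solid language.*

**Proof.** If $V_L(u)=+$, all extensions of $u$ are in $K$. If $V_L(u)=-$, none is. If $V_L(u)={?}$, then $u$ has extensions of both other verdicts, hence one in $K$ and one outside. So $u$ always reaches a state of verdict $V_L(u)$. The automaton is therefore a monitor, and it accepts $L$ because $L$ is safe. □

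### 2.3. Deciding strings

For a class $\mathbb L$, let $\mathbb L_n$ be the set of its members of size at most $n$. The class is *residual-closed* if it contains the residuals of its members.

**Definition 3.** A string $z$ *decides* $L$ if $V_L(z)\ne{?}$. It *settles* $L$ if it decides every residual of $L$. For $\mathbb L\subseteq\mathbb S\mathrm{olid}$, let $U_{\mathbb L}(n)$ be the least length of a string that decides every member of $\mathbb L_n$.

From any state of an $n$-state monitor, fewer than $n$ letters lead to a sink. Treating the states one after another, we see that a solid language of size $n$ is settled by a string of length at most $n^2$. In the same way, $U_{\mathbb L}(n)$ is finite. If $\mathbb L$ is residual-closed, a string that decides all members of $\mathbb L_n$ also settles them.

Put $\Lambda(n)=1+n\ln(3n^\sigma)=O(n\log n)$. Counting monitors gives $|\mathbb L_n|\le e^{\Lambda(n)-1}$.

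## 3. Identifying without the quantifiers

### 3.1. On admissible and certain examples

An *example* is a pair $(u,\epsilon)$ with $u\in\Sigma^*$ and $\epsilon\in\{+,-\}$. It is *certain* for $L$ if $V_L(u)=\epsilon$, and *admissible* if $V_L(u)\in\{\epsilon,?\}$. These are the universal and the existential readings of the label.

Let $(p,p')\in\{\exists,\forall\}^2$ be an *interpretation*. The *$(p,p')$-examples* of $L$ are the positive examples true under reading $p$ and the negative examples true under reading $p'$.

**Definition 4.** A *blind presentation* of $L$ is an infinite sequence of admissible examples in which every certain example occurs. A class is *blindly identifiable* if some algorithm converges to $L$ on every blind presentation of every member $L$.

A complete list of the $(p,p')$-examples is a blind presentation, whatever $(p,p')$ is. So is any mixture of such lists.

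### 3.2. Identification from polynomial time and data

A *sample* $S$ is a finite set of examples. Its size $\|S\|$ is the sum of $|u|+1$ over its examples.

**Definition 5** (after [12,13,15]). A sample $CS$ of $(p,p')$-examples of $L$ is *characteristic* for a learner if the learner returns $L$ on every sample of $(p,p')$-examples of $L$ that contains $CS$.

A class of solid languages is *polynomially identifiable under $(p,p')$* if some polynomial-time algorithm returns DB-machines consistent with its input under $(p,p')$, and has for each member $L$ a characteristic sample of size polynomial in $\|L\|$.

A characteristic sample for $(\exists,\exists)$ is *blind* if all its examples are certain. It is then characteristic for all four interpretations at once, and it ensures convergence on every blind presentation.

Let $\chi_{\mathbb L}(n)$ be the least $s$ such that some map from samples to languages, computable or not, has $(\exists,\exists)$-characteristic samples of size at most $s$ for all members of $\mathbb L_n$. We prove the lower bound for $\chi_{\mathbb L}$ and the upper bound with blind samples. Both bounds thus apply to blind learning and to learning under $(\exists,\exists)$.

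## 4. Results

We first establish what cannot be done, and then give an algorithm that meets these limits.

### 4.1. General properties

The first theorem explains why we study solid languages.

**Theorem 6.** *Let $\mathbb L$ be a blindly identifiable class of ω-regular languages.*

1. *$\mathbb L$ does not strictly contain $\mathbb S\mathrm{olid}$.*
2. *If $\mathbb L$ is residual-closed and contains the trivial languages, there is a bijection from $\mathbb L$ onto a residual-closed class of solid languages that preserves sizes and all verdicts.*

**Proof.** Given an ω-regular $L$, let $P$ be the set of strings that have an extension of verdict $+$. This set is regular and prefix-closed, and each of its strings has a proper extension in $P$. Let $L^\circ$ be the set of ω-strings whose prefixes all lie in $P$. It is a safe ω-regular language whose set of prefixes is $P$.

Every certain example of $L$ is certain for $L^\circ$. It follows that $L^\circ$ is solid, and that every certain example of $L^\circ$ is admissible for $L$. So a list of the certain examples of $L^\circ$ is a blind presentation of both languages. This proves (1), and shows that $L\mapsto L^\circ$ is injective on $\mathbb L$.

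For (2), a language with no string of verdict $-$ shares a blind presentation with $\Sigma^\omega$. One with no string of verdict $+$ shares a blind presentation with $\emptyset$. Hence every non-trivial member of $\mathbb L$ has strings of both verdicts. By residual-closure, if $L\in\mathbb L$ and $V_L(u)={?}$, then $u$ has extensions of both verdicts. Therefore $V_L=V_{L^\circ}$. Finally, $(u^{-1}L)^\circ=u^{-1}(L^\circ)$, so the image is residual-closed and, by injectivity, sizes are preserved. □

Both of our quantitative lower bounds rest on the next notion.

**Definition 7.** A distribution $\mu$ on finitely many non-trivial solid languages is *$B$-hiding* if every string $w$ decides a $\mu$-random language with probability at most $|w|/B$.

For instance, let $\pi\in\Sigma^t$ with $t\ge1$. The *password language* $L_\pi$ consists of the ω-strings in which either $\pi$ never occurs, or its first occurrence is followed by $a$. The string-matching automaton for $\pi$ gives a monitor with $t+3$ states. A string $w$ decides $L_\pi$ only if $\pi$ is one of its at most $|w|$ factors of length $t$. So a uniform choice of $\pi$ is $\sigma^t$-hiding.

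**Lemma 8.** *If $\mathbb L\subseteq\mathbb S\mathrm{olid}$ is residual-closed and $U_{\mathbb L}(n)\ge1$, then $\mathbb L_n$ supports a $B$-hiding distribution with $B=U_{\mathbb L}(n)/\Lambda(n)$.*

**Proof.** Suppose it does not. Let $X_z$ be the set of members of $\mathbb L_n$ that $z$ does not decide. If $X_z\neq\emptyset$, draw $L$ uniformly from $X_z$. Then $z^{-1}L$ is a random non-trivial member of $\mathbb L_n$, so some $w$ decides it with probability greater than $|w|/B$. Necessarily $1\le|w|<B$, and
$$|X_{zw}|\le(1-|w|/B)\,|X_z|\le e^{-|w|/B}|X_z|.$$

Start from $z=\lambda$ and append such strings until $X_z$ is empty. Just before the last step,
$$1\le|X_z|\le e^{\Lambda(n)-1-|z|/B},$$
so $|z|\le B(\Lambda(n)-1)$. The final string decides all of $\mathbb L_n$ and is shorter than $B\Lambda(n)=U_{\mathbb L}(n)$, a contradiction. □

**Proposition 9.** *If $\mathbb L_n$ supports a $B$-hiding distribution, then $\chi_{\mathbb L}(n)\ge B/2-n$.*

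**Proof.** Take characteristic samples $CS(L)$ of size at most $s=\chi_{\mathbb L}(n)$. Let $W(L)$ consist of the strings of $CS(L)$ and one string of length less than $n$ that decides $L$.

For all $L,L'\in\mathbb L_n$, some string of $W(L)$ decides $L'$, or some string of $W(L')$ decides $L$. This is clear if $L=L'$. If $L\ne L'$ and it failed, then $CS(L)\cup CS(L')$ would be admissible for both languages. As in [12,16], the learner would have to return both.

Draw $L$ and $L'$ independently from the hiding distribution. Each of the two alternatives has probability at most $(s+n)/B$. Hence $1\le2(s+n)/B$. □

### 4.2. On the identification of solid languages

We use the algorithm RPNI [19] through two of its properties. It runs in polynomial time. Moreover, each regular language $K$ has a sample, of size polynomial in that of its minimal dfa, such that RPNI returns a dfa for $K$ on every correctly labelled superset.

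Algorithm 1 has a class $\mathbb L\subseteq\mathbb S\mathrm{olid}$ and an interpretation $(p,p')$ as parameters. A blind learner runs it with $(\exists,\exists)$. The algorithm looks for a suffix after which labels can be trusted.

**Algorithm 1.**

```
Input: a sample S        Output: a monitor

C ← ∅
for all suffixes z of strings of S do
    S_z ← {(u,ε) | (uz,ε) ∈ S}
    if no string has both labels in S_z then
        A ← the minimal dfa equivalent to RPNI(S_z)
        give verdicts to the states of A as in Lemma 2
        if A is a monitor, its language H belongs to 𝕃,
           and S consists of (p,p')-examples of H
        then add the minimal monitor of H to C
if C ≠ ∅ then return a member of C with fewest states
else return Default(S)
```

To define $\mathrm{Default}(S)$, let $N$ be the greatest length of a string in $S$, or $0$ if $S$ is empty. Let $G_+$ be the set of positive strings of $S$ if $p=\forall$, and $\emptyset$ otherwise. Define $G_-$ likewise from the negative strings and $p'$. The default language is
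$$D=G_+\Sigma^\omega\ \cup\ (\Sigma^Na\Sigma^\omega\setminus G_-\Sigma^\omega).$$
A prefix tree and a counter up to $N$ give a monitor for $D$ in polynomial time.

**Proposition 10.** *Given a test for membership in $\mathbb L$, Algorithm 1 runs in polynomial time and returns a consistent hypothesis. Furthermore, there is a polynomial $\gamma$, independent of $\mathbb L$, with the following property.*

*Let $L\in\mathbb L$ have size $n$ and let $z$ settle $L$. If $(p,p')=(\exists,\exists)$, assume that $z$ settles every member of $\mathbb L_n$. Then $L$ has a characteristic sample of certain examples, of size at most $\gamma(n)(|z|+1)$.*

**Proof.** There are at most $\|S\|$ suffixes, each handled in polynomial time.

*Consistency.* Only the default needs checking. Let $S$ consist of $(p,p')$-examples of some language. That language contains $G_+\Sigma^\omega$ and avoids $G_-\Sigma^\omega$. These two sets are thus disjoint, and $D$ respects the universal labels. A positive string has an extension $v$ of length $N$ with no prefix in $G_-$, and then $va^\omega\in D$. A negative string has an extension $v$ of length $N$ with no prefix in $G_+$, and then $vb^\omega\notin D$. So $D$ respects the existential labels too.

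*The sample.* Let $K=K_z^+(L)=K_z^-(L)$. Its minimal dfa has at most $n$ states, hence exactly $n$ by Lemma 2. We use the test set of Vasilevskii and Chow [11,21]. Choose a shortest access string $u_q$ for each state $q$. Let $E$ contain $\lambda$ and, for each pair of states, a distinguishing string of length less than $n$. Let $T$ contain the strings $u_qxv$ with $x\in\Sigma\cup\{\lambda\}$ and $v\in E$, together with the strings of the RPNI sample for $K$.

Any dfa with at most $n$ states that agrees with $K$ on $T$ recognizes $K$. Indeed, the strings $u_q$ reach $n$ states that differ on $E$, so they reach all its states. The strings $u_qx$ and $u_{\delta(q,x)}$ agree on $E$, so they reach the same state. Final states match because $\lambda\in E$.

Put $CS=\{(uz,V_L(uz))\mid u\in T\}$. These examples are certain, and their total size is as claimed.

*Identification.* Let $S\supseteq CS$ consist of $(p,p')$-examples of $L$. Since $z$ settles $L$, the sample $S_z$ is correctly labelled for $K$. So RPNI finds $K$, and by Lemma 2 the minimal monitor of $L$ enters $C$.

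Let $H$ be the language of any member of $C$ with at most $n$ states. Then $CS$ consists of $(p,p')$-examples of $H$.

- If $p=\forall$, then $K_z^+(H)$ agrees with $K$ on $T$.
- If $p'=\forall$, then $K_z^-(H)$ agrees with $K$ on $T$.
- If both quantifiers are existential, then $z$ settles $H$. The examples of $CS$ are therefore certain for $H$, and again $K_z^+(H)$ agrees with $K$ on $T$.

In each case, a set that separates $H$ and has a dfa with at most $n$ states agrees with $K$ on $T$. It therefore equals $K$, and Lemma 2 gives $H=L$. □

**Theorem 11.** *For every residual-closed class $\mathbb L$ of solid languages,*
$$\frac{U_{\mathbb L}(n)}{2\Lambda(n)}-n\ \le\ \chi_{\mathbb L}(n)\ \le\ \gamma(n)\,\bigl(U_{\mathbb L}(n)+1\bigr),$$
*and the upper bound is achieved by blind samples. If membership in $\mathbb L$ can be tested in polynomial time on monitors, the following are equivalent:*

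1. *$\mathbb L$ is polynomially identifiable under $(\exists,\exists)$;*
2. *the same holds with blind characteristic samples;*
3. *$U_{\mathbb L}$ is bounded by a polynomial.*

**Proof.** The lower bound follows from Lemma 8 and Proposition 9. For the upper bound, take $\gamma$ increasing and apply Proposition 10 with a shortest string that decides all of $\mathbb L_n$. This also gives (3)⇒(2). The implication (2)⇒(1) is immediate, and (1)⇒(3) follows from the lower bound. □

The deciding strings need not be efficiently constructible, since the learner finds them in the data.

### 4.3. Two applications

**Lemma 12.** *Let $\mathbb L\subseteq\mathbb S\mathrm{olid}$ be residual-closed. If a uniformly random string of length $t$ decides each member of $\mathbb L_n$ with probability at least $\rho>0$, then $U_{\mathbb L}(n)\le t\lceil\Lambda(n)/\rho\rceil$.*

**Proof.** Concatenate $\lceil\Lambda(n)/\rho\rceil$ independent such strings. By residual-closure, a given member remains undecided with probability at most $e^{-\Lambda(n)}$. There are at most $e^{\Lambda(n)-1}$ members, so some outcome decides them all. □

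**Corollary 13.** *The class $\mathbb S\mathrm{olid}$ is a maximal blindly identifiable class of ω-regular languages. It is polynomially identifiable under $(\exists,\forall)$, $(\forall,\exists)$ and $(\forall,\forall)$. Under $(\exists,\exists)$, or blindly, its optimal characteristic samples have size $\sigma^n$ up to polynomial factors.*

**Proof.** The first claim follows from Theorems 6 and 11. The second follows from Proposition 10 with $|z|\le n^2$. For the third, password languages give $U_{\mathbb S\mathrm{olid}}(n)\ge\sigma^{n-3}$ for $n\ge4$, and Lemma 12 applies with $t=n$ and $\rho=\sigma^{-n}$. Theorem 11 concludes. □

Call a solid language *locally reversible* if, in its minimal monitor, no letter sends two distinct states of a strongly connected component to the same state of that component. This class contains all finite unions of sets $u\Sigma^\omega$. More generally, it contains every solid language for which only countably many ω-strings stay forever undecided, since each undecided component is then a single state or a simple cycle.

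**Corollary 14.** *The locally reversible languages are polynomially identifiable under $(\exists,\exists)$, with blind characteristic samples.*

**Proof.** The class is residual-closed and recognizable in polynomial time. We bound its deciding strings by the random-walk method of [1].

Consider a component of $c$ undecided states. Each letter acts on it as a partial injection, which we extend to a permutation. The random walk on the completed component is irreducible and has a uniform stationary distribution. Its mean return time to any state $q$ is therefore $c$. Each excursion from $q$ starts with a given letter with probability $1/\sigma$. By Wald's identity, the walk started at $q$ takes a given transition out of $q$ within expected time $\sigma c$.

From any state, some path of at most $c$ transitions leaves the component in the original monitor. The original and completed walks coincide until the original one leaves. Hence it leaves within expected time $\sigma c^2$.

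Summing over components, a sink is reached within expected time $\sigma n^2$. By Markov's inequality, Lemma 12 applies with $t=2\sigma n^2$ and $\rho=1/2$. The deciding strings thus have length $O(n^3\log n)$, and Theorem 11 applies. □

## 5. Learning with prefix queries

We now let the learner choose its data, as suggested in [13]. The target $L$ is solid, and there are two kinds of query.

- A *prefix query* on $u$ costs $|u|+1$. The teacher returns a label of its choice that makes the example admissible.
- An *equivalence query* submits a Büchi automaton $H$, possibly non-deterministic, and costs its number of states. The teacher returns an example that is certain for $L$ but not for $\mathscr L(H)$. If there is none, the learner *succeeds*.

Counterexamples are thus always conclusive. Success means that $\mathscr L(H)$ lies between $L$ and its interior, so that $L$ is its closure. For a DB-machine $H$, it means $\mathscr L(H)=L$. At any moment, $\ell$ denotes the length of the longest counterexample received so far.

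**Proposition 15.** *A learner given a string $z$ that settles $L$ can succeed at cost $(|z|+1)\,\mathrm{poly}(\|L\|,\ell)$.*

**Proof.** Angluin's algorithm [3] learns a regular language with an $n$-state minimal dfa in time polynomial in $n$ and the length of the counterexamples. Its hypotheses have at most $n$ states. Run it on $K=K_z^+(L)$, answering a membership query on $u$ by a prefix query on $uz$. Submit each hypothesis as a Büchi automaton whose marked states are the final states.

If the teacher returns $(u,+)$, some continuation of $u$ is rejected. Then some $uv$ with $|v|<\|L\|$ reaches a non-final state, although $uv\in K$. If it returns $(u,-)$, some such $uv$ reaches a final state, although $uv\notin K$. Either way we obtain a counterexample for $K$. So the learner succeeds at the latest when its hypothesis recognizes $K$. □

If the teacher follows a known interpretation other than $(\exists,\exists)$, staying silent when neither label applies, its answers reveal $K_\lambda^+(L)$ or $K_\lambda^-(L)$. The same proof then gives polynomial cost without $z$.

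One might hope that a blind learner could extract a settling string from its counterexamples. The next theorem rules this out.

**Theorem 16.** *Let $\mu$ be a $B$-hiding distribution on languages of size at most $n$, with $B\ge16$. For every randomized learner there are a solid language $L$ and a teacher such that:*

1. *$\|L\|\le n+O(\log B\,(\log\log B)^2)$;*
2. *for some $L_0$ in the support of $\mu$, every residual of $L$ leads to a residual of $L_0$ within four letters;*
3. *with probability at least $3/4$, the learner does not succeed within cost $B/4$, and all counterexamples received within that cost have length $O(\log^3B\,\log\log B)$.*

**Proof.** We build a random target, and a strategy for the teacher that does not depend on it but is almost always legal. The treatment of equivalence queries descends from Angluin's approximate fingerprints [4].

Let $k$ be least such that $2^k>2\log_2B$, and $m$ least such that $(m+1)(3/4)^m\le1/B$. Then $k=O(\log\log B)$ and $m=O(\log B)$. Let $\mathbb F$ be a field of characteristic $2$ with $2k\le|\mathbb F|<4k$.

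*Tables.* We first work with five symbols: $0$, $1$, and end markers $\mathsf B$, $\mathsf R$, $\mathsf T$.

- A *key* is a string in $\{0,1\}^k$.
- A *block* is a sequence of keys followed by $\mathsf B$.
- A *row* is a sequence of blocks followed by $\mathsf R$.
- A *table* is a non-empty sequence of rows followed by $\mathsf T$.

A block is *null* if every key occurs in it an even number of times. A row is *null* if all its blocks are.

*Tests.* We use a variant of the small-bias constructions of [2]. A random *test* consists of independent uniform elements $r_1,\dots,r_k\in\mathbb F$ and an independent uniform $\mathbb F_2$-linear map $\varphi:\mathbb F\to\mathbb F_2$. Its value on a block is
$$\sum_\kappa\varphi\Bigl(\prod_{i:\kappa_i=1}r_i\Bigr)\in\mathbb F_2,$$
where $\kappa$ runs over the keys of the block, with repetitions.

A null block always has value $0$. Any other block has value $\varphi(P(r_1,\dots,r_k))$, for a non-zero polynomial $P$ of degree at most $k$. By the Schwartz–Zippel lemma, $P$ vanishes with probability at most $k/|\mathbb F|\le1/2$. So a non-null block has value $1$ with probability at least $1/4$.

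A fixed test can be evaluated with $O(k|\mathbb F|)=O(k^2)$ states. It suffices to store the position in the current key, the partial product, and one bit for the sum.

*The target.* Draw independent tests $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m$, and independently draw $L_0$ from $\mu$. A row is *flagged* if, for some $j\le m$, it has a $j$th block on which $\alpha_j$ has value $1$. A table with rows $R_0,\dots,R_h$ is:

- *bad* if all its rows are flagged;
- *good* if $R_0$ is not flagged, $h=m$, and for $1\le i\le m$ the test $\beta_i$ has value $0$ on every block of $R_i$.

A partial deterministic automaton with $O(mk^2)$ states recognizes both kinds of table, each at its own terminal state. It reads $R_0$ with a chain of evaluators for $\alpha_1,\dots,\alpha_m$. After a value $1$, or after the $m$th block, it checks only the syntax of the rest of the row. If $R_0$ is flagged, one further copy of this chain is used in a loop for all later rows. Otherwise, row $R_i$ is read by an evaluator for $\beta_i$.

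Encode the five symbols by distinct strings of $\{a,b\}^3a$, and write $\overline T$ for the encoding of $T$. Simulate the automaton on groups of four letters. Whenever a group encodes no symbol, or the transition is undefined, go to the initial state of the minimal monitor of $L_0$. Identify the terminal states for good and bad tables with the sinks $+$ and $-$ of that monitor. Both sinks exist because $L_0$ is non-trivial.

From any new state, at most four letters $b$ lead to the initial state of $L_0$. Giving verdict $?$ to the new states, we therefore obtain a monitor. Its language $L$ satisfies (1) and (2).

*Prefix queries.* On $u$, the strategy answers $+$ if $u$ begins with the encoding of a table that has a null row, and $-$ otherwise. The answer is illegal only if $u$ reaches the opposite sink. There are three ways this could happen.

- The string $u$ begins with a bad table that has a null row. This is impossible, since a null row is never flagged.
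- It begins with a good table that has no null row. Each of $R_1,\dots,R_m$ then contains a non-null block, and the $\beta_i$ are independent. This has probability at most $(3/4)^m\le1/B$.
- It reaches a sink through the initial state of $L_0$. Given the tests, the part of $u$ read from that state is fixed. This has probability at most $|u|/B$, because $\mu$ is hiding.

So the answer is illegal with probability at most $(|u|+1)/B$.

*Equivalence queries.* Let $H$ have at most $B$ states. For a set $X$ of keys, let $\langle X\rangle$ list its elements in lexicographic order. Say that a pair $(q,q')$ of states *carries* $X$ if $H$ has a path from $q$ to $q'$ on the encoding of $\langle X\rangle$. There are at most $B^2<2^{2^k}$ pairs. So we can fix a set $X$ such that every pair carrying $X$ also carries some other set.

Let $T_+$ be the table of $m+1$ rows, each made of $m$ blocks $\langle X\rangle\langle X\rangle\mathsf B$. All its blocks are null, so it is good for every choice of tests. If $H$ rejects $\overline{T_+}\,a^\omega$, the strategy returns $(\overline{T_+},+)$, which is legal.

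Otherwise, fix an accepting run on this ω-string. In each block, replace the second $\langle X\rangle$ by $\langle X'\rangle$, where $X'\ne X$ is carried by the same pair of states of the run. This gives a table $T_-$ with no null block, and $H$ accepts $\overline{T_-}\,a^\omega$. The strategy returns $(\overline{T_-},-)$.

Since the $\alpha_j$ are independent, each row of $T_-$ fails to be flagged with probability at most $(3/4)^m$. So $T_-$ is bad, and the answer legal, except with probability at most $(m+1)(3/4)^m\le1/B$. Both tables have length $O(m^2k2^k)=O(\log^3B\,\log\log B)$.

*Averaging.* Fix the learner's random choices and run it against this strategy. Its queries are then independent of the target. A query of cost $c\le B$ receives an illegal answer with probability at most $c/B$. With probability at least $3/4$, therefore, all answers given within total cost $B/4$ are legal. None of them declares success.

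By averaging, the same bound holds over the learner's choices for some fixed target. The required teacher follows the strategy whenever it is defined and legal, and gives any legal answer otherwise. □

The *depth* of a solid language is the least $d$ such that each of its residuals is decided by some string of length at most $d$.

**Corollary 17.** *Given $d\le n$, solid languages of size at most $n$ and depth at most $d$ can be learned with probability at least $1/2$ at cost $\sigma^d\,\mathrm{poly}(n,\ell)$. For all large $d$, cost greater than $\sigma^{d-5}/4$ is necessary, already with $n=O(d\log^2d)$ and $\ell=O(d^3\log d)$. In particular, learning $\mathbb S\mathrm{olid}$ costs $2^{\Omega(n/\log^2n)}$.*

**Proof.** A random string of length $d\lceil\sigma^d\ln2n\rceil$ fails to decide a given residual with probability at most $1/(2n)$. It thus settles the target with probability at least $1/2$, and Proposition 15 applies.

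For the lower bound, apply Theorem 16 to passwords $\pi$ of length $d-5$. The string $\pi a$ settles $L_\pi$, so the target has depth at most $d$. □

The proof of Theorem 16 also applies to finite strings. Replace the monitor of $L_0$ by a single don't-care sink, keeping the two other sinks. The term $|u|/B$ then disappears. So if don't-care answers are not announced, learning a separator for an $n$-state three-valued dfa needs $2^{\Omega(n/\log^2n)}$ queries or hypothesis states, however long the queries are.

Finally, queries obey the same criterion as given data. For a class $\mathbb L$, let $\mathbb L^+$ consist of the solid languages each of whose residuals leads to a member of $\mathbb L$ within four letters. A class has *polynomial query cost* if there is a polynomial $g$ with the following property: for each $n$, some randomized learner keeps its cost at most $g(n,\ell)$ at all times, and succeeds with probability at least $1/2$ for every target of size at most $n$ and every teacher.

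**Corollary 18.** *For a residual-closed class $\mathbb L$ of solid languages, the following are equivalent:*

1. *$U_{\mathbb L}$ is polynomially bounded;*
2. *$\chi_{\mathbb L}$ is polynomially bounded;*
3. *$\mathbb L^+$ has polynomial query cost.*

**Proof.** Theorem 11 gives (1)⇔(2).

Assume (1), and let $z$ be a shortest string deciding all of $\mathbb L_n$. Let the target in $\mathbb L^+$ have size at most $n$. With probability at least $1/2$, a random string $y$ of length $4\lceil\sigma^4\ln2n\rceil$ takes all its residuals into $\mathbb L_n$. Then $yz$ settles it. We run the learner of Proposition 15, stopping it if it would exceed its budget.

Assume (3), and put $B=U_{\mathbb L}(n)/\Lambda(n)$. By the proof of Corollary 13, $B\le2^{O(n)}$. If $B\ge16$, then Lemma 8 and Theorem 16 give a target in $\mathbb L^+$ of size $O(n\log^2n)$. On this target, with positive probability, the cost exceeds $B/4$ while $\ell=O(n^3\log n)$. So $B$, and hence $U_{\mathbb L}(n)$, is polynomially bounded. □

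## 6. Conclusion

When the meaning of the labels is unknown, the solid languages can still be identified. Within a residual-closed class, the cost is that of forcing a verdict on all competing hypotheses at once. Some questions remain.

- The query cost is determined up to polynomial factors as a function of depth. As a function of size, it lies between $2^{\Omega(n/\log^2n)}$ and $2^{O(n)}$. Can the logarithmic factor be removed?
- Theorem 6 concerns blind presentations. A learner promised *all* $(\exists,\exists)$-examples has more information: it can tell $\{a^\omega\}$ from $\emptyset$. What replaces Theorem 11 for classes containing such languages?
- Corollary 18 describes the query cost of $\mathbb L^+$. When does $\mathbb L$ itself have polynomial query cost?

## References

[1] R. Aleliunas, R. Karp, R. Lipton, L. Lovász, C. Rackoff, Random walks, universal traversal sequences, and the complexity of maze problems, in: Proc. FOCS, 1979, pp. 218–223.

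[2] N. Alon, O. Goldreich, J. Håstad, R. Peralta, Simple constructions of almost $k$-wise independent random variables, Random Structures Algorithms 3 (1992) 289–304.

[3] D. Angluin, Learning regular sets from queries and counterexamples, Inform. and Comput. 75 (1987) 87–106.

[4] D. Angluin, Negative results for equivalence queries, Mach. Learning 5 (1990) 121–150.

[5] D. Angluin, D. Fisman, Constructing concise characteristic samples for acceptors of omega regular languages, Log. Methods Comput. Sci. 20 (4) (2024) 10:1–10:59.

[6] D. Angluin, M. Kriķis, R. Sloan, G. Turán, Malicious omissions and errors in answers to membership queries, Mach. Learning 28 (1997) 211–255.

[7] A. Bauer, M. Leucker, C. Schallhart, Runtime verification for LTL and TLTL, ACM Trans. Softw. Eng. Methodol. 20 (4) (2011), Article 14.

[8] A. Blum, P. Chalasani, S. Goldman, D. Slonim, Learning with unreliable boundary queries, in: Proc. COLT, 1995, pp. 98–107.

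[9] L. Bohn, C. Löding, Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm, in: Proc. MFCS, 2021.

[10] Y.-F. Chen, A. Farzan, E. Clarke, Y.-K. Tsay, B.-Y. Wang, Learning minimal separating DFA's for compositional verification, in: Proc. TACAS, 2009, pp. 31–45.

[11] T. Chow, Testing software design modeled by finite-state machines, IEEE Trans. Software Eng. 4 (1978) 178–187.

[12] C. de la Higuera, Characteristic sets for polynomial grammatical inference, Mach. Learning 27 (1997) 125–138.

[13] C. de la Higuera, J.C. Janodet, Inference of ω-languages from prefixes, Theoret. Comput. Sci. 313 (2004) 295–312.

[14] V. Diekert, A. Muscholl, I. Walukiewicz, A note on monitors and Büchi automata, arXiv:1507.01020, 2015.

[15] E.M. Gold, Complexity of automaton identification from given data, Inform. and Control 37 (1978) 302–320.

[16] S. Goldman, H.D. Mathias, Teaching a smarter learner, J. Comput. System Sci. 52 (1996) 255–267.

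[17] C. Löding, M.P. Stachon, On minimization and learning of deterministic ω-automata in the presence of don't care words, arXiv:2211.08787, 2022.

[18] O. Maler, A. Pnueli, On the learnability of infinitary regular sets, Inform. and Comput. 118 (1995) 316–326.

[19] J. Oncina, P. García, Identifying regular languages in polynomial time, in: Advances in Structural and Syntactic Pattern Recognition, World Scientific, 1992, pp. 99–108.

[20] D. Stan, A. Pommellet, J. Jacquot, Automata learning with an incomplete but inductive teacher, arXiv:2602.21073, 2026.

[21] M.P. Vasilevskii, Failure diagnosis of automata, Cybernetics 9 (1973) 653–665.
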